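\documentclass[conference,a4paper,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{prop}{Proposition}
\newtheorem{definition}{Definition}
\newcommand{\ol}{\overline}
\newcommand{\mc}{\mathcal}
\DeclareMathOperator{\cav}{cav}
\DeclareMathOperator{\rk}{rk}

\begin{document}
\title{Coordinating Several Followers Through Noisy Actions: Exact Information Constraints for Degraded Networks and for Separate Tasks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A leader knows an i.i.d.\ state sequence in advance and can inform its team only through its actions. Each follower observes the past states and its own noisy signals. All alphabets are finite. The implementable distributions of states and actions are known for one follower. We give three exact characterizations for several followers.

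First, for any number of followers and any physically degraded monitoring network, relays included, a distribution is implementable if and only if it meets one information constraint per follower. No auxiliary variable appears, and the optimum of every common payoff is a convex program. Second, for two followers who monitor the leader through an \emph{arbitrary} broadcast channel, we find a new constraint built from alternating mutual informations. It completes the characterization when the followers track independent components of the state and only one of them is correlated with the leader's action given the state. The constraint is computable, and it has a closed form when the leader has two actions. Third, suppose that any number of followers track independent components, that none is correlated with the leader's action given the state, and that their channels from the leader are degraded in a state-dependent order. The constraints then form a polymatroid. All three results use one mechanism: a poorly informed follower decodes late, and the states revealed in the meantime supply what its signals lack.
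\end{abstract}

\section{Introduction}

Consider a team of $N$ decision-makers (DMs) who act repeatedly and share a payoff which depends on their actions and on a random state. One of them, the leader, knows the state sequence beforehand. The others, the followers, learn each state only after acting. There is no communication link, so whatever a follower finds out about the future must come from noisy observations of actions. In coded power control (CPC), for instance, the DMs are transmitters, the state consists of the channel gains, and information travels in the power levels.

For $N=2$ the problem is solved. Gossner, Hern\'andez and Neyman \cite{GHN} treated perfect monitoring. Larrousse and Lasaulce \cite{LL} showed that, when the follower observes a noisy signal $Y_2$, a distribution of the state $X_0$ and the actions $X_1,X_2$ is implementable exactly when
\begin{equation}\label{eq:LL}
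I(X_0;X_2)\le I(X_1;Y_2|X_0,X_2).
\end{equation}
Other information structures for two DMs are studied in \cite{CZ,LLB,LT}, and many DMs with only causal state knowledge in \cite{LLW}. The extension to larger teams is proposed at the end of \cite{LL}. It is the central question of \cite{LLB}, which regards the general case as out of reach and keeps to two DMs. Indeed, two followers already lead to the transmission of a source over a broadcast channel. In the classical form of that problem, even over degraded channels, the receivers cannot in general all attain their point-to-point optima \cite{RFZ,KC}.

We show that one feature of the model of \cite{LL}, the observation of past states, changes the picture. With a single receiver, revealing the past of a memoryless source does not lower its rate-distortion function \cite{WM}. With several receivers it matters, because the information addressed to one follower is computed from states which everybody will eventually see. A well-informed follower decodes a packet early and acts on its share. A poorly informed follower waits until the states described by that share have been revealed, and then decodes the same packet. Since the leader sees far ahead, waiting costs nothing. We prove that this is optimal in three settings.
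\begin{itemize}
\item Theorem~\ref{th:deg} covers every $N$, every target distribution and every physically degraded network. Its sufficiency part holds for all networks.
\item Theorem~\ref{th:two} covers two followers and every broadcast channel. It gives necessary conditions for all targets, which are also sufficient for separate tasks (Definition~\ref{def:sep}).
\item Theorem~\ref{th:fad} covers every $N$ and broadcast channels which are degraded in a state-dependent order, for separate tasks in which the leader's action depends only on the state.
\end{itemize}

The closest earlier techniques are the following. The pipeline behind Theorem~\ref{th:deg} is that of decode-and-forward relaying \cite{CE,XK}. Side information compensates for a weak channel in the work of Tuncel \cite{Tun} and in its extension to relays \cite{GEGP}. There the side information is given and reconstruction is lossless. Here it is created by the timing of the code. Kramer and Shamai \cite{KS} study broadcast channels in which a receiver knows the other's message. Theorem~\ref{th:two} arises when this advantage passes back and forth arbitrarily often. Its converse uses a causal form of the Csisz\'ar--K\"orner identity \cite{CK}, and its evaluation uses iterated concave envelopes in the manner of Ma and Ishwar \cite{MI}. Decoding is analyzed with the matching lemma of Li and Anantharam \cite{LA}. Recent results on ordinary broadcast channels \cite{HLL,SL} and on non-signaling assistance \cite{YJ} concern models in which past messages are not revealed.

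\section{Problem statement}

DM 1 is the leader and DMs $2,\dots,N$ are the followers. All alphabets are finite. The states $X_{0,1},X_{0,2},\dots$ are i.i.d.\ with a law $\rho$ of full support. At stage $i$, DM $j$ plays $X_{j,i}$. The signals $(Y_{2,i},\dots,Y_{N,i})$ are then drawn from a memoryless channel $\Gamma(y_2,\dots,y_N|x_0,x_1,\dots,x_N)$, whose marginal for follower $j$ is denoted by $\Gamma_j$. Strategies are measurable maps
\begin{equation}
X_{1,i}=\sigma_i(X_{0,1},X_{0,2},\dots),\qquad
X_{j,i}=\tau_{j,i}(X_0^{i-1},Y_j^{i-1}),\quad 2\le j\le N.
\end{equation}

\begin{definition}[Implementability]
A distribution $\ol Q(x_0,\dots,x_N)$ is implementable if, for some strategies,
\[
P^{(t)}=\frac1t\sum_{i=1}^tP_{X_{0,i},\dots,X_{N,i}}\longrightarrow\ol Q\qquad(t\to\infty).
\]
\end{definition}

Throughout, $\ol Q$ has state marginal $\rho$. The optimal value of a common payoff $w$ is the supremum of $\mathbb E_{\ol Q}[w]$ over implementable $\ol Q$.

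Call $\ol Q$ \emph{approachable} if it is a limit of expected empirical distributions of finite-horizon schemes. Such a scheme uses only the states within its horizon, and it may use common randomness. The approachable distributions form a closed set, and each of them is implementable. Indeed, a randomized scheme is a mixture of finitely many deterministic ones, which can be played in succession in nearly the right proportions. One then concatenates deterministic schemes of increasing accuracy, repeating each until the length of the next is negligible.

We write $X_J=(X_j)_{j\in J}$, $X_{\ge j}=(X_j,\dots,X_N)$ and $X_{<j}=(X_1,\dots,X_{j-1})$.

\begin{definition}[Monitoring]
The channel $\Gamma$ is (physically) \emph{degraded} if, for each follower $j$, the law of $(Y_{j+1},\dots,Y_N)$ given $(y_j,x_0,\dots,x_N)$ does not depend on $x_{<j}$. It is a \emph{broadcast} channel if it depends on its input only through $(x_0,x_1)$.
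\end{definition}

Degraded monitoring includes hierarchies in which each follower sees the signal of the next. It also includes multi-hop lines, in which the signals are conditionally independent and $Y_j$ depends only on $(x_0,x_{\ge j-1})$. A broadcast channel need not be ordered in any way.

\begin{definition}[Separate tasks]\label{def:sep}
Suppose that $X_0=(S_2,\dots,S_N)$ has independent components. Then $\ol Q$ has \emph{separate tasks} if
\[
\ol Q(x_0,\dots,x_N)=\rho(x_0)\,\ol Q(x_1|x_0,x_2)\prod_{j=2}^N\ol Q(x_j|s_j).
\]
\end{definition}

Thus each follower tracks its own component, and DM 2 may also be coordinated with the leader's action. For $N=2$ this is no restriction.

\section{Main analytical results}

Notation: information quantities are computed under $\ol Q\,\Gamma$ unless another law is indicated. Logarithms are natural, and $h$ is the binary entropy function.

\begin{thm}\label{th:deg}
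For every $N$ and every $\Gamma$, the distribution $\ol Q$ is implementable if
\begin{equation}\label{eq:deg}
I(X_0;X_{\ge j})\le I(X_{<j};Y_j|X_0,X_{\ge j}),\qquad j=2,\dots,N.
\end{equation}
If $\Gamma$ is degraded, these conditions are also necessary.
\end{thm}

The second result needs a new quantity. For finite random variables $A,B,C,W$, let
\begin{equation}\label{eq:FK}
F_K(A;B,C|W)=\sup\Big\{\sum_{k\text{ odd}}I(U_k;B|W,U^{k-1})+\sum_{k\text{ even}}I(U_k;C|W,U^{k-1})\Big\}.
\end{equation}
The supremum is over finite $U_1,\dots,U_K$ such that $U^K-(A,W)-(B,C)$ is a Markov chain. We call $F=\sup_KF_K$ the \emph{alternating information}, and we omit $W$ when it is constant. Proposition~\ref{pr:F} below shows how to evaluate it.

\begin{thm}\label{th:two}
Let $N=3$ and let $\Gamma$ be any broadcast channel. Every implementable $\ol Q$ satisfies
\begin{align}
I(X_0;X_j)&\le I(X_1;Y_j|X_0,X_j),\qquad j=2,3,\label{eq:ind}\\
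F(X_0;X_2,X_3)&\le F(X_1;Y_2,Y_3|X_0,X_2).\label{eq:alt}
\end{align}
If $\ol Q$ has separate tasks, the left side of \eqref{eq:alt} equals $I(X_0;X_2)+I(X_0;X_3)$, and these three conditions are also sufficient.
\end{thm}

\begin{thm}\label{th:fad}
Let $N$ be arbitrary and let $\Gamma$ be a broadcast channel. Suppose that, for each $x_0$, the channels $\Gamma_j(\cdot|x_0,\cdot)$ are totally ordered by stochastic degradation. The order may depend on $x_0$. Let $\ol Q$ have separate tasks, with $\ol Q(x_1|x_0,x_2)=\ol Q(x_1|x_0)$. Then $\ol Q$ is implementable if and only if, for every nonempty set $J$ of followers,
\begin{equation}\label{eq:fad}
\sum_{j\in J}I(S_j;X_j)\le\sum_{x_0}\rho(x_0)\max_{j\in J}I(X_1;Y_j|X_0=x_0).
\end{equation}
\end{thm}

\subsection{Proof of Theorem \ref{th:deg}}

\begin{proof}[Converse proof]
We apply the argument for \eqref{eq:LL} to a group of followers.

\begin{lem}\label{le:cut}
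Let $J$ be a set of followers and $J^c=\{1,\dots,N\}\setminus J$. For all strategies and all $t$, the law $P^{(t)}\Gamma$ satisfies $I(X_0;X_J)\le I(X_{J^c};Y_J|X_0,X_J)$.
\end{lem}

Indeed, the states are i.i.d.\ and $X_{J,i}$ is a function of $(X_0^{i-1},Y_J^{i-1})$. Hence
\begin{align*}
\sum_{i\le t}I(X_{0,i};X_{J,i})
&\le\sum_{i\le t}I(X_{0,i};Y_J^{i-1}|X_0^{i-1})
=\sum_{m\le t}I(X_{0,m+1}^t;Y_{J,m}|X_0^m,Y_J^{m-1})\\
&\le\sum_{m\le t}\big[H(Y_{J,m}|X_{0,m},X_{J,m})-H(Y_{J,m}|X_{0,m},\dots,X_{N,m})\big].
\end{align*}
The equality follows by expanding both sides into $\sum_{m<i\le t}I(X_{0,i};Y_{J,m}|X_0^{i-1},Y_J^{m-1})$. For fixed $\rho$ and $\Gamma$, the quantity $I(X_0;X_J)$ is convex in the stage distribution, the first entropy is concave, and the second is linear. Jensen's inequality proves the lemma.

Now take $J=\{j,\dots,N\}$ and let $t\to\infty$. For degraded $\Gamma$ we have $I(X_{<j};Y_J|X_0,X_{\ge j})=I(X_{<j};Y_j|X_0,X_{\ge j})$, which gives \eqref{eq:deg}.
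\end{proof}

All our implementability proofs use one coding lemma. A \emph{layering} of $\ol Q$ is a list of finite random variables $V_1,\dots,V_L$ which contains $X_1,\dots,X_N$, is consistent with $\ol Q$, and has a law of the form
\[
P(x_0,v_1,\dots,v_L)=\rho(x_0)\prod_{\ell=1}^LP(v_\ell|x_0,v_{\pi(\ell)}).
\]
Here $\pi(\ell)\subseteq\{1,\dots,\ell-1\}$ is the set of \emph{parents} of layer $\ell$. Signals are adjoined through $\Gamma$. The cost of a layer and its gain for follower $j$ are
\[
c_\ell=I(V_\ell;X_0|V_{\pi(\ell)}),\qquad g_{j\ell}=I(V_\ell;Y_j|X_0,V_{\pi(\ell)}).
\]

Each layer has one symbol per stage, and stages are grouped into frames. A \emph{schedule} has finitely many packet types $k$. It specifies fractions $\alpha_{k\ell}\ge0$ with $\sum_k\alpha_{k\ell}=1$, integer offsets $d_{k\ell}\ge0$, and integer deadlines $\theta_{jk}\ge0$. For each integer $b$, packet $(b,k)$ holds a fraction $\alpha_{k\ell}$ of the symbols of layer $\ell$ in frame $b+d_{k\ell}$. Follower $j$ decodes this packet just before frame $b+\theta_{jk}$. A layer with $\alpha_{k\ell}>0$ is \emph{past} for $(j,k)$ if $d_{k\ell}<\theta_{jk}$, and \emph{future} otherwise. Finally, follower $j$ is \emph{deaf} if $\Gamma_j$ does not depend on $x_{<j}$.

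\begin{lem}\label{le:sched}
Suppose that no follower is deaf and that a layering and a schedule satisfy the following.
\begin{enumerate}
\item[(a)] If packet $(b,k)$ holds symbols of a layer, and $(b',k')$ holds symbols of one of its parents in the same frame, then $(b',k')$ strictly precedes $(b,k)$ in lexicographic order, and $b'+\theta_{jk'}\le b+\theta_{jk}$ for every follower $j$.
\item[(b)] The layer $X_j$ is never past for $(j,k)$.
\item[(c)] For each $(j,k)$, either there is no future layer, or
$\sum_{\ell\text{ future}}\alpha_{k\ell}c_\ell<\sum_{\ell\text{ past}}\alpha_{k\ell}g_{j\ell}$.
\end{enumerate}
Then $\ol Q$ is approachable.
\end{lem}

\begin{proof}[Proof of Lemma \ref{le:sched}]
We use the finite case of the Poisson matching lemma \cite[Lemma 1]{LA}. Let $E(u)$ be independent unit exponential variables indexed by a finite set. For a distribution $\nu$ on that set, put $\hat u(\nu)=\arg\min_uE(u)/\nu(u)$. Then $\hat u(\nu)$ has law $\nu$ and, for every distribution $\mu$,
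\begin{equation}\label{eq:PML}
\Pr\{\hat u(\mu)\ne u\mid\hat u(\nu)=u\}\le\nu(u)/\mu(u).
\end{equation}

Take frames $1,2,\dots$ of $n$ stages each. For each layer $\ell$, split the positions of a frame among the packet types into sets of size $\alpha_{k\ell}n+O(1)$, empty when $\alpha_{k\ell}=0$. Packets with $b\le0$ are called \emph{initial}, and their symbols in frames numbered at most $0$ are deleted. Assume for now that all DMs know the initial packets.

\emph{Encoding.} Each packet $p$ has its own family $E_p$ of exponentials, indexed by its possible contents and known to all DMs. In lexicographic order, the leader sets the content of $p$ to $D_p=\hat u_p(\nu_p)$, where
\[
\nu_p(u)=\prod_{(\ell,i)\in p}P(u_{\ell,i}|X_{0,i},V_{\pi(\ell),i}).
\]
By (a), the parent symbols have already been chosen. Given the states and the earlier packets, $D_p$ has law $\nu_p$. The tuples $(X_{0,i},V_{1,i},\dots,V_{L,i})$ are therefore exactly i.i.d.\ with law $P$. In the \emph{ideal play}, every DM plays the symbols of its own layer, so these tuples together with the signals are i.i.d.\ with law $P\,\Gamma$.

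\emph{Decoding.} Follower $j$ decodes each non-initial packet at its deadline, breaking ties lexicographically. By (a), it already has all the parent symbols. If there is no future layer, it knows $\nu_p$ and recomputes $D_p$. Otherwise it outputs $\hat u_p(\mu_p)$, where
\[
\mu_p(u)=\prod_{\substack{(\ell,i)\in p\\ \ell\text{ past}}}P(u_{\ell,i}|X_{0,i},Y_{j,i},V_{\pi(\ell),i})
\prod_{\substack{(\ell,i)\in p\\ \ell\text{ future}}}P(u_{\ell,i}|V_{\pi(\ell),i}).
\]
Conditional laws on null events are chosen arbitrarily. Only past states and signals are used. By (b), the follower obtains each of its actions in time.

\emph{Errors.} Run these decoders on the ideal play, with the true parent symbols. The family $E_p$ is independent of $\nu_p$, and it affects the ideal play only through $D_p$. Given that play, its law is thus the original one conditioned on $\hat u_p(\nu_p)=D_p$. By \eqref{eq:PML}, the error probability is at most $\mathbb E\min\{1,\nu_p(D_p)/\mu_p(D_p)\}$. The law of large numbers, applied to each layer, gives
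\[
\frac1n\log\frac{\nu_p(D_p)}{\mu_p(D_p)}\longrightarrow
\sum_{\ell\text{ future}}\alpha_{k\ell}c_\ell-\sum_{\ell\text{ past}}\alpha_{k\ell}g_{j\ell}<0
\]
in probability. Hence the error probability tends to zero. The actual play can be coupled to agree with the ideal play until the first error. For fixed $M$, the number of decodings in $M$ frames does not depend on $n$. The two plays therefore agree on these frames with probability tending to one.

\emph{Start and end.} Let $d$ be the largest offset. The actions in the first $M$ frames use only the states of the first $M+d$ frames. We stop there and play the last $d$ frames arbitrarily.

The initial packets contain $O(n)$ symbols, and we send them in a preamble to followers $2,\dots,N$ in turn. Since follower $j$ is not deaf, there are a profile $x_{\ge j}$ and two profiles of $x_{<j}$ which give different laws of $(X_0,Y_j)$. DMs $j,\dots,N$ hold their profile fixed. DMs $1,\dots,j-1$, who already know the message, use their two profiles as the inputs of a memoryless channel of positive capacity. A preamble of $O(n)$ stages, with a constant independent of $M$, thus has vanishing error probability. Letting $n\to\infty$ and then $M\to\infty$ proves the lemma.
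\end{proof}

\begin{proof}[Implementability]
Suppose first that no follower is deaf. In each inequality of \eqref{eq:deg}, the right side minus the left side is concave in $\ol Q$. It is positive when the actions are uniform and independent of each other and of the state. By mixing with this distribution and using closedness, we may assume that all the inequalities are strict.

Take the layers $X_N,\dots,X_1$, the parents of $X_m$ being $X_{\ge m+1}$. Use a single packet type. Packet $b$ holds all the symbols of $X_m$ in frame $b+m$, for $m=1,\dots,N$, and follower $j$ has deadline $j$. For $m'>m$, the symbols of $X_{m'}$ in frame $b+m$ lie in packet $b+m-m'<b$. So (a) holds, and (b) is clear. For follower $j$, the two sides of (c) are
\begin{align*}
\sum_{m\ge j}I(X_m;X_0|X_{\ge m+1})&=I(X_0;X_{\ge j}),\\
\sum_{1\le m<j}I(X_m;Y_j|X_0,X_{\ge m+1})&=I(X_{<j};Y_j|X_0,X_{\ge j}).
\end{align*}
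Lemma~\ref{le:sched} applies.

If some follower is deaf, let $j^*$ be the first one. Then \eqref{eq:deg} makes $X_{\ge j^*}$ independent of $X_0$, and the mixing above preserves this. Draw these layers i.i.d.\ from the common randomness and leave them out of the packets. They are known to everyone in advance, so the same proof applies to the remaining layers and to followers $2,\dots,j^*-1$.
\end{proof}

\subsection{Proof of Theorem \ref{th:two}}

We first record some properties of $F$. It depends only on the laws of $(W,A,B)$ and $(W,A,C)$. It is the average over $w$ of its values given $W=w$, since the auxiliaries can be chosen separately for each $w$. Inserting constant auxiliaries in \eqref{eq:FK} shows that
\begin{equation}\label{eq:Fmax}
F(A;B,C|W)=\sup_{K,\,U^K}\sum_k\max\{I(U_k;B|W,U^{k-1}),\,I(U_k;C|W,U^{k-1})\}.
\end{equation}
By data processing and the chain rule, $0\le F_K\le\log|\mc A|$. If $W-A-(B,C)$ is a Markov chain, then
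\begin{equation}\label{eq:cond}
F_K(A;B,C|W)\le F_K(A;B,C)\le F_K(A;B,C|W)+H(W).
\end{equation}
For the first inequality, include $W$ in $U_1$. For the second, take $U^K$ conditionally independent of $(W,B,C)$ given $A$, and sum the bounds $I(U_k;B|U^{k-1})\le I(U_k;W|U^{k-1})+I(U_k;B|W,U^{k-1})$ and their analogues for $C$.

Fix the channels from $A$ to $B$ and $C$, and write $F_K(p)$ for the value at input law $p$. By \eqref{eq:cond}, this function is concave and
\begin{equation}\label{eq:cont}
|F_K((1-\varepsilon)p+\varepsilon q)-F_K(p)|\le\kappa(\varepsilon):=h(\varepsilon)+\varepsilon\log|\mc A|
\end{equation}
for all $p,q$. Two laws at total variation distance $\varepsilon$ are mixtures of this form with the same $p$, so $F_K$ is continuous, uniformly in $K$. These properties pass to $F$. In particular, for a broadcast channel, the right side of \eqref{eq:alt} is a continuous concave function of the law of $(X_0,X_1,X_2)$.

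\begin{proof}[Converse proof]
Lemma~\ref{le:cut} with $J=\{j\}$ gives \eqref{eq:ind}. To prove \eqref{eq:alt}, fix auxiliaries $Z_1,\dots,Z_K$ for its left side. By appending one more, we may assume that $Z_K=X_0$. For each stage $i$, generate $\mathbf Z_i=(Z_{i,1},\dots,Z_{i,K})$ from $X_{0,i}$ with this kernel and with fresh randomness. Put
\[
G_{i,k}=(\mathbf Z^{i-1},Z_{i,1},\dots,Z_{i,k-1}),\qquad
e_j(i,k)=I(Z_{i,k};Y_j^{i-1}|G_{i,k}).
\]
We bound from both sides the quantity
\begin{equation}\label{eq:Sigma}
\Sigma_t=\sum_{i\le t}\Big[\sum_{k\text{ odd}}e_2(i,k)+\sum_{k\text{ even}}e_3(i,k)\Big]
=\sum_{i\le t}\sum_ke_2(i,k)+\sum_{i\le t}\sum_{k\text{ even}}\big[e_3(i,k)-e_2(i,k)\big].
\end{equation}

\emph{Lower bound.} The tuple $\mathbf Z_i$ is independent of $\mathbf Z^{i-1}$, and $X_{j,i}$ is a function of $(\mathbf Z^{i-1},Y_j^{i-1})$. Thus
\[
e_j(i,k)\ge I(Z_{i,k};X_{j,i}|Z_{i,1},\dots,Z_{i,k-1}).
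\]
The right side is convex in the kernel from $X_{0,i}$ to $X_{j,i}$. Hence $\Sigma_t/t$ is at least
\begin{equation}\label{eq:low}
\sum_{k\text{ odd}}I(Z_k;X_2|Z^{k-1})+\sum_{k\text{ even}}I(Z_k;X_3|Z^{k-1}),
\end{equation}
evaluated under $P^{(t)}$ and the fixed kernel.

\emph{Upper bound.} Let $W_m=(\mathbf Z^m,Y_2^{m-1})$. The leader ignores the signals, and $\Gamma$ ignores the followers' actions. Therefore, given $(X_{0,m},X_{1,m})$, the signals of stage $m$ are independent of all the $\mathbf Z_i$ and of the signals of all other stages, taken jointly. Exchanging sums as in Lemma~\ref{le:cut},
\begin{equation}\label{eq:first}
\sum_{i\le t}\sum_ke_2(i,k)=\sum_{m\le t}I(\mathbf Z_{m+1}^t;Y_{2,m}|W_m)\le\sum_{m\le t}I(X_{1,m};Y_{2,m}|W_m).
\end{equation}
Next, telescope the quantities $I(Z_{i,k};Y_2^{m-1},Y_{3,m}^{i-1}|G_{i,k})$ from $m=1$ to $m=i$. With $G^m_{i,k}=(G_{i,k},Y_2^{m-1},Y_{3,m+1}^{i-1})$, this gives
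\begin{equation}\label{eq:tele}
e_3(i,k)-e_2(i,k)=\sum_{m<i}\big[I(Z_{i,k};Y_{3,m}|G^m_{i,k})-I(Z_{i,k};Y_{2,m}|G^m_{i,k})\big].
\end{equation}

The key point is that, for fixed $m$, the variables $G^m_{i,k}$ form an increasing chain. Let $U_1,U_2,\dots$ be the finite list
\[
Z_{m+1,1},\dots,Z_{m+1,K},\,Y_{3,m+1},\ \dots,\ Z_{t,1},\dots,Z_{t,K},\,Y_{3,t},\ X_{1,m}.
\]
If $U_l$ is the entry $Z_{i,k}$, then $(W_m,U^{l-1})$ is exactly $G^m_{i,k}$. Put $a_l=I(U_l;Y_{2,m}|W_m,U^{l-1})$ and $b_l=I(U_l;Y_{3,m}|W_m,U^{l-1})$. By the conditional independence above, this list is admissible in \eqref{eq:Fmax}, and $\sum_la_l=I(X_{1,m};Y_{2,m}|W_m)$. After inserting \eqref{eq:first} and \eqref{eq:tele} into \eqref{eq:Sigma}, the terms with index $m$ add up to at most
\[
\sum_la_l+\sum_l(b_l-a_l)^+=\sum_l\max\{a_l,b_l\}\le F(X_{1,m};Y_{2,m},Y_{3,m}|W_m).
\]
Since $W_m$ determines $(X_{0,m},X_{2,m})$, inequality \eqref{eq:cond} bounds this by $F(X_{1,m};Y_{2,m},Y_{3,m}|X_{0,m},X_{2,m})$. By concavity, $\Sigma_t/t$ is at most the right side of \eqref{eq:alt} evaluated under $P^{(t)}$. Compare with \eqref{eq:low}, let $t\to\infty$, and take the supremum over the auxiliaries. This proves \eqref{eq:alt}.

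Finally, let $X_0=(S_2,S_3)$ have independent components. The choice $Z_1=S_2$, $Z_2=S_3$ and the chain rule give, for every $\ol Q$,
\begin{equation}\label{eq:sandwich}
I(S_2;X_2)+I(S_3;X_3)\le F(X_0;X_2,X_3)\le I(X_0;X_2)+I(X_0;X_3).
\end{equation}
For separate tasks the two ends coincide.
\end{proof}

The next lemma is stated for every $N$, because it also serves for Theorem~\ref{th:fad}.

\begin{lem}\label{le:sep}
Let $\Gamma$ be a broadcast channel with no deaf follower, and let $\ol Q$ have separate tasks. Let $U_1,\dots,U_K$ be generated from $(X_0,X_1,X_2)$, with $U_K=X_1$. Put
\[
a_{jk}=I(U_k;Y_j|X_0,X_2,U^{k-1}),\qquad f(J)=\sum_k\max_{j\in J}a_{jk}.
\]
Then $\ol Q$ is approachable if there are numbers $R_j>I(X_0;X_j)$ satisfying one of the following:
\begin{enumerate}
\item[(i)] $\sum_{j\in J}R_j\le f(J)$ for every nonempty set $J$ of followers;
\item[(ii)] $N=3$, $R_2+R_3\le f(\{2,3\})$ and $f(\{3\})<R_3\le I(X_1;Y_3|X_0)$.
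\end{enumerate}
\end{lem}

\begin{proof}[Proof of Lemma \ref{le:sep}]
Take the layers $X_2,\dots,X_N$, without parents, followed by the layers $U_k$, with parents $X_2$ and $U^{k-1}$. For each $k$, rank the followers by decreasing $a_{jk}$, and denote the ranks by $\rk_k(j)\in\{1,\dots,N-1\}$. Set
\[
\theta_{jk}=kN+\rk_k(j).
\]
We shall choose shares $r_{jk}\ge0$ with $\sum_kr_{jk}=R_j$. A packet of type $k$ holds all of $U_k$ at offset $0$, and a fraction $r_{jk}/R_j$ of $X_j$ at offset $\theta_{jk}$ for each follower $j$.

Condition (b) is clear. For (a), consider the parents of $U_k$ in frame $b$. The layers $U_{k'}$ with $k'<k$ lie in the packets $(b,k')$, and $\theta_{jk'}<\theta_{jk}$. The symbols of $X_2$ lie in packets $(b',k')$ with $b'+\theta_{2k'}=b$. For these, $b'<b$ and $b'+\theta_{jk'}\le b+N\le b+\theta_{jk}$.

The cost of $X_j$ is strictly less than $R_j$. Condition (c) therefore follows from
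\begin{equation}\label{eq:share}
\sum_{j':\,\rk_k(j')\ge\rk_k(j)}r_{j'k}\le a_{jk}+\mathbf 1\{\rk_k(2)<\rk_k(j)\}\,\frac{r_{2k}}{R_2}\,I(X_2;Y_j|X_0).
\end{equation}
Note that there is no future layer when the left side vanishes.

In case (i), we use Edmonds' greedy theorem \cite{Edm}. For a monotone submodular $f$ with $f(\emptyset)=0$, the polymatroid $\{R\ge0:\sum_JR_j\le f(J)\ \forall J\}$ consists of the nonnegative vectors dominated by a convex combination of greedy vectors. A greedy vector lists the increments of $f$ along an ordering of the followers. Each $f_k(J)=\max_{j\in J}a_{jk}$ is such a function, and each greedy vector of $f=\sum_kf_k$ is the sum of the corresponding greedy vectors of the $f_k$. After scaling down coordinates, we obtain shares with $\sum_{j\in J}r_{jk}\le f_k(J)$ for all $J$ and $k$. This implies \eqref{eq:share}.

In case (ii), write $f_3=f(\{3\})$ and $\Delta=f(\{2,3\})-f_3=\sum_k(a_{2k}-a_{3k})^+>0$. Put
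\[
\beta_k=(a_{2k}-a_{3k})^+/\Delta,\qquad r_{2k}=\beta_kR_2,\qquad r_{3k}=a_{3k}+\beta_k(R_3-f_3).
\]
If $a_{2k}\le a_{3k}$, then $r_{2k}=0$ and $r_{3k}=a_{3k}$, so \eqref{eq:share} holds. Otherwise follower 2 is ranked first, and $r_{2k}+r_{3k}\le a_{3k}+\beta_k\Delta=a_{2k}$. Moreover $I(X_1;Y_3|X_0)=I(X_2;Y_3|X_0)+f_3$, which gives $r_{3k}\le a_{3k}+\beta_kI(X_2;Y_3|X_0)$. These are the two inequalities in \eqref{eq:share}. In both cases Lemma~\ref{le:sched} applies.
\end{proof}

\begin{proof}[Implementability]
Let $\ol Q$ have separate tasks and satisfy \eqref{eq:ind} and \eqref{eq:alt}. Given $X_0$, the action $X_3$ is independent of $(X_1,X_2)$. Also $I(X_0;X_2,X_3)=I(X_0;X_2)+I(X_0;X_3)$.

If a follower is deaf, its action is independent of the state by \eqref{eq:ind}. The right side of \eqref{eq:alt} is then $I(X_1;Y_j|X_0,X_2,X_3)$, where $j$ is the other follower. Theorem~\ref{th:deg} applies with the deaf follower placed last.

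Otherwise, mix each of the kernels $\ol Q(x_1,x_2|x_0)$ and $\ol Q(x_3|s_3)$ with the uniform kernel. This preserves separate tasks. The three slacks are concave in these kernels and positive at the uniform ones, so we may assume that all three inequalities are strict. By \eqref{eq:Fmax}, there are then $R_j>I(X_0;X_j)$ and auxiliaries ending with $U_K=X_1$ such that
\[
R_2\le I(X_1;Y_2|X_0,X_2)=f(\{2\}),\qquad R_3\le I(X_1;Y_3|X_0),\qquad R_2+R_3\le f(\{2,3\}).
\]
Apply case (i) of Lemma~\ref{le:sep} if $R_3\le f(\{3\})$, and case (ii) if not.
\end{proof}

\subsection{Proof of Theorem \ref{th:fad}}

\begin{proof}[Converse proof]
For a broadcast channel and fixed strategies, the law of $(X_{0,i},X_{1,i},X_{j,i})$ depends on $\Gamma$ only through $\Gamma_j$. We may therefore couple the signals so that, in each state, they form a physically degraded chain in the order of that state. The independence of the $S_j$ and Lemma~\ref{le:cut} give, under the new average law,
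\[
\sum_{j\in J}I(S_j;X_j)\le I(X_0;X_J)\le I(X_1;Y_J|X_0,X_J)\le I(X_1;Y_J|X_0).
\]
The last term equals the right side of \eqref{eq:fad}. Both ends depend only on marginals which the coupling leaves unchanged, so we can let $t\to\infty$.
\end{proof}

\begin{proof}[Implementability]
By \eqref{eq:fad}, the action of a deaf follower is independent of the state, and hence of everything else. Generate it from common randomness and remove that follower. For the remaining followers, mixing each kernel with the uniform one makes \eqref{eq:fad} strict. Here the right side is concave, because in each state the same follower attains the maximum for all input laws.

Number the states $1,\dots,K-1$. For $k<K$, let $U_k=X_1$ when $X_0=k$, and let $U_k$ be constant otherwise. Let $U_K=X_1$. Then $a_{jk}=\rho(k)I(X_1;Y_j|X_0=k)$ for $k<K$, and $a_{jK}=0$. So $f(J)$ is the right side of \eqref{eq:fad}, and Lemma~\ref{le:sep}(i) applies.
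\end{proof}

\subsection{Comments on Theorems \ref{th:deg}--\ref{th:fad}}

For degraded monitoring, the optimal value of any payoff is the maximum of $\mathbb E_{\ol Q}[w]$ under the $N-1$ convex constraints \eqref{eq:deg}. The converse is unchanged if each DM also observes the past signals and actions of all DMs with a larger index. The observation of \cite{LL} that the leader gains nothing by watching the follower thus extends to the whole hierarchy. The theorems also have the following consequences.

\begin{cor}\label{co:pay}
Let $\Gamma$ be a broadcast channel.
\begin{enumerate}
\item[(i)] Suppose that $(X_0,X_1)-X_2-\dots-X_N$ is a Markov chain under $\ol Q$. Then $\ol Q$ is implementable if and only if every follower meets its own two-DM constraint $I(X_0;X_j)\le I(X_1;Y_j|X_0,X_j)$.
\item[(ii)] Suppose that $w=\sum_{j\ge2}w_j(x_0,x_1,x_j)$ and that, in every state, each $\Gamma_{j+1}$ is a stochastically degraded version of $\Gamma_j$. Then the optimal value is the maximum under \eqref{eq:deg}.
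\item[(iii)] Suppose that $N=3$, that $X_0=(S_2,S_3)$ has independent components, that $\Gamma$ depends only on $(s_2,x_1)$, and that $w=w_2(s_2,x_1,x_2)+w_3(s_3,x_3)$. Then the optimal value is the maximum over products $\ol Q_{S_2X_1X_2}\ol Q_{S_3X_3}$ which satisfy \eqref{eq:ind} and \eqref{eq:alt}.
\end{enumerate}
\end{cor}

\begin{proof}
In (i), the Markov property reduces \eqref{eq:deg} to the stated constraints, which are necessary by Lemma~\ref{le:cut}. In (ii), both the payoff and \eqref{eq:deg} depend only on the marginals $\Gamma_j$, so $\Gamma$ can be replaced by a physically degraded channel. In (iii), replace an implementable $\ol Q$ by the product of its two marginals, which has separate tasks and the same payoff. The left sides of \eqref{eq:ind} and \eqref{eq:alt} do not increase, by data processing and \eqref{eq:sandwich}. The right sides do not decrease, by concavity in the input law.
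\end{proof}

Part (i) needs no ordering of the channels. For targets which are successively refinable in the sense of \cite{EC}, serving many followers costs nothing.

The definition of $F$ involves an unbounded number of auxiliaries, so it remains to show that it can be evaluated. Fix channels from $A$ to $B$ and to $C$, with mutual informations $I_B(p)$ and $I_C(p)$ at input law $p$.

\begin{prop}\label{pr:F}
\begin{enumerate}
\item[(i)] In $F_K$, each auxiliary needs at most $|\mc A|$ values. For $K\ge2$, we have $0\le F-F_K\le cK^{-1/3}\log K$, where $c$ depends only on $|\mc A|$.
\item[(ii)] If $A$ is binary and $p=\Pr\{A=1\}$, then
\begin{equation}\label{eq:bin}
F(p)=\int_0^1\min\{x(1-p),\,p(1-x)\}\,\max\{-I_B''(x),-I_C''(x)\}\,dx.
\end{equation}
\item[(iii)] If $A$ is binary and $I_B''-I_C''$ takes both signs, then $F_K(p)<F(p)$ for all $K$ and all $0<p<1$.
\end{enumerate}
\end{prop}

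\begin{proof}
Let $\tilde F_K$ be $F_K$ with $B$ and $C$ exchanged, and let $\cav$ denote the upper concave envelope. If $p_U$ is the posterior law of $A$ given $U$, then $I(U;B)=I_B(p)-\mathbb EI_B(p_U)$. Conditioning on the first auxiliary gives
\begin{equation}\label{eq:rec}
F_{K+1}=I_B+\cav(\tilde F_K-I_B),\qquad \tilde F_{K+1}=I_C+\cav(F_K-I_C),\qquad F_0=\tilde F_0=0.
\end{equation}
The envelope of a continuous function on the simplex is attained with $|\mc A|$ points, which proves the cardinality bound. Both sequences increase, with $F_K\le\tilde F_{K+1}$ and $\tilde F_K\le F_{K+1}$. Hence both converge to $F$, and $F-I_B$ and $F-I_C$ are concave. Induction in \eqref{eq:rec} also gives a comparison principle: if $G\ge0$ and both $G-I_B$ and $G-I_C$ are concave, then $F\le G$.

(i) We build such a $G$ close to $F_K$. Put $f=\frac1K\sum_{k=1}^KF_k$ and $\tilde f=\frac1K\sum_{k=1}^K\tilde F_k$. Then $f-I_B$ and $\tilde f-I_C$ are concave, $0\le f\le F_K$, and $|f-\tilde f|\le(\log|\mc A|)/K$.

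Let $\xi$ have a fixed smooth density, compactly supported in the interior of the simplex, and define $T\varphi(p)=\mathbb E\varphi((1-\varepsilon)p+\varepsilon\xi)$. The operator $T$ preserves concavity. Differentiating the density shows that the Hessian of $T(f-\tilde f)$ has norm at most $\lambda=c'/(K\varepsilon^2)$, with $c'$ depending only on $|\mc A|$.

Let $\eta(x)=-x\log x$. For $z\ge0$, the function $\eta(x)-\eta((1-\varepsilon)x+z)$ has second derivative $-1/x+(1-\varepsilon)^2/((1-\varepsilon)x+z)\le0$. Applying this to each output probability shows that $I_B-TI_B$ and $I_C-TI_C$ are concave. Since $I_B=F_1$ and $I_C=\tilde F_1$, inequality \eqref{eq:cont} bounds these two functions, and also $Tf-f$, by $\kappa(\varepsilon)$ in absolute value. Set
\[
G=Tf+(I_B-TI_B)+(I_C-TI_C)+q,\qquad q(p)=2\kappa(\varepsilon)+\lambda(1-\|p\|_2^2).
\]
Then $G\ge0$, and
\begin{align*}
G-I_B&=T(f-I_B)+(I_C-TI_C)+q,\\
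G-I_C&=T(\tilde f-I_C)+(I_B-TI_B)+\big[T(f-\tilde f)+q\big]
\end{align*}
are sums of concave functions. Thus $F\le G\le F_K+5\kappa(\varepsilon)+\lambda$. Take $\varepsilon=K^{-1/3}$.

(ii) Let $\phi=\max\{-I_B'',-I_C''\}$, and let $G$ be the integral in \eqref{eq:bin}. Since $h-I_B$ and $h-I_C$ are concave, $0\le\phi(x)\le1/(x(1-x))$. So $G$ is continuous and nonnegative, vanishes at $0$ and $1$, and has $G''=-\phi$. The comparison principle gives $F\le G$. Conversely, the measure $-F''$ dominates both $-I_B''\,dx$ and $-I_C''\,dx$, and hence $\phi\,dx$. Thus $F-G$ is concave. It vanishes at both ends, so $F\ge G$.

(iii) By (ii), $F>0$ on $(0,1)$, and neither $F-I_B$ nor $F-I_C$ is affine on $[0,1]$. Suppose that $F_K(p)=F(p)$ at an interior point, with $K\ge1$. An optimal splitting of $p$ in \eqref{eq:rec} then uses only points at which $\tilde F_{K-1}=F$, and $F-I_B$ is affine between them. One of these points must therefore be interior. Repeating the argument yields an interior point at which $F=0$, a contradiction.
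\end{proof}

\section{Application to power control with several followers}

In an interference network with $N$ transmitters, the state lists the channel gains, $x_j$ is a power level, and $w$ is, for instance, the sum rate. When the monitoring is degraded, Theorem~\ref{th:deg} gives the best performance of CPC for every $N$. We work out two further cases, in which the leader uses on-off power and its own action does not affect the payoff. Numerical values are in bits, and $h_2=h/\log2$.

\emph{One code for all followers.} Let the state be a fair bit which indicates whether a band is free. Each follower wants to transmit exactly when it is. Follower $j$ senses the leader through a state-independent binary-input symmetric channel of capacity $C_j$. If it were alone, its least error frequency would be the number $\delta_j\le1/2$ with $h_2(\delta_j)=1-C_j$.

Order the followers by decreasing capacity. Take $X_1$ uniform and independent of the state and the other actions, and let $X_0-X_2-\dots-X_N$ be a cascade of binary symmetric channels with $\Pr\{X_j\ne X_0\}=\delta_j$. By Corollary~\ref{co:pay}(i), all the $\delta_j$ are attained at once. For erasure probabilities $1/4$, $1/2$ and $3/4$, they are about $0.042$, $0.110$ and $0.215$. Signalling the next state without coding gives $0.125$, $0.25$ and $0.375$.

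\emph{Two incomparable detectors.} Suppose that DM 2 misses a transmission of the leader with probability $1/2$ and has no false alarms. DM 3 has false alarms with probability $1/2$ and no misses. This is the binary skew-symmetric broadcast channel. If $p$ is the probability of transmitting, then $-I_{Y_2}''(p)=1/(p(2-p))$ and $-I_{Y_3}''(p)=1/(1-p^2)$. These curves cross at $1/2$. The function $F$ is concave and symmetric, so \eqref{eq:bin} gives
\[
\max_pF(p)=F(1/2)=\int_0^{1/2}\frac{dx}{2-x}=\log\frac43,
\]
which is about $0.4150$ bit. The ordinary sum capacity of this channel lies between $0.3616$ and $0.3726$ bit \cite{JN}.

Let each follower try to match its own fair bit, the two bits being independent. By Corollary~\ref{co:pay}(iii), the least average error frequency $\delta$ solves $2(1-h_2(\delta))=\log_2(4/3)$, so $\delta\approx0.238$. The individual constraints are slack, since each follower needs $0.2075$ bit and its channel offers $0.3113$. By Proposition~\ref{pr:F}(iii), no finite number of auxiliaries attains $F(1/2)$.

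\section{Concluding remarks}

When past states are public, the order in which followers use their information becomes part of the code. Choosing that order solves the many-DM problem for degraded networks, and for separate tasks in the two non-degraded settings above.

The general problem remains open, and our restrictions cannot simply be dropped. Let $X_0$ and $X_1$ be independent fair bits, and let $X_2,X_3$ be conditionally independent outputs of a binary symmetric channel with input $X_0$ and crossover probability in $(0,1/2)$. Let each follower monitor the leader through that same channel. If the two signals are conditionally independent, sending the next state without coding implements this target, although \eqref{eq:deg} fails. If the two signals are identical, Lemma~\ref{le:cut} rules the target out, although \eqref{eq:ind} and \eqref{eq:alt} hold. A complete answer must therefore involve the joint law of the signals. Separate tasks for three or more followers over an arbitrary broadcast channel are also not settled here.

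\end{document}
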